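# Phase-Bounded Broadcast Networks with Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of finite-state processes that broadcast to their neighbors in an arbitrary static graph. Guillou, Sangnier and Sznajder proved coverability decidable when all processes run one 2-phase-bounded protocol, so that each process receives, then broadcasts, then receives again. We ask whether this survives the addition of a *leader*, a process of which there is exactly one copy. With 2-phase-bounded followers, the answer depends on who has to reach the target state. If it is the leader, the problem is undecidable, even for a leader that broadcasts one message and then only receives. If it is a follower, and the leaders (any finite number) are also 2-phase-bounded, the problem is decidable and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. Coverability by one unrestricted leader on trees of 2-phase-bounded followers is $\mathbf F_{\omega^\omega}$-complete too. With 1-phase-bounded followers and unrestricted leaders, both problems are Ackermann-complete on arbitrary graphs.

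## 1 Introduction

*Networks with a distinguished process.* Parameterized verification asks whether a system is safe for every number of participants. Many systems contain, besides these identical participants, one process with a role of its own, such as a server or a base station. Such a process already appears in the rendez-vous model of German and Sistla [11]. It has since been studied for shared registers [9] and symmetric broadcasts [1]. When broadcasts reach everyone and have a distinguished sender, a leader need not be assumed, because the first broadcast elects one.

*Broadcasts over graphs.* In the model of Delzanno, Sangnier and Zavattaro [8], a broadcast reaches only the neighbors of its sender in a fixed but unknown graph. Coverability asks whether some process can reach a given state in some graph. It is undecidable, but decidable when simple paths have bounded length [8]. Balasubramanian and Schmidt [4] recently determined its complexity on trees of each fixed height. For height two it is $\mathbf F_{\omega^\omega}$-complete.

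*Phase bounds.* Guillou, Sangnier and Sznajder [12] leave the graph unrestricted and bound the number $k$ of broadcasting and receiving phases of each process. They prove coverability ExpSpace-complete for $k=1$, decidable for $k=2$ and undecidable for $k\ge6$. Their algorithms begin by unfolding the graph into a tree, which duplicates processes. Delpy, Muscholl and Sutre [7] study another phase bound, for rendez-vous on trees, and observe that a distinguished root can be simulated there. On general graphs, however, a leader is exactly a process that the unfolding may not duplicate. We therefore ask what remains of the decidability for two phases when one process is unique. To our knowledge this question has not been considered.

*Our contributions.* Section 4 shows that, with 2-phase-bounded followers, it is undecidable whether the leader can reach a given state, even if the leader is 1-phase-bounded. Section 5 shows that the followers' second phase is needed for this: with 1-phase-bounded followers and arbitrary leaders, coverability is Ackermann-complete. In Section 6 we prove that, when followers and leaders are all 2-phase-bounded, every state of a follower can be tested for coverability. So can every state of a leader outside its last reception phase. The same algorithm decides coverability by one arbitrary leader on trees of 2-phase-bounded followers, with no bound on the height. Section 7 shows that follower coverability and the problem on trees are both $\mathbf F_{\omega^\omega}$-complete. The former is hard already for one leader that never receives. The longer proofs are in the appendices.

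## 2 Preliminaries

We write $[a,b]$ for $\{a,\dots,b\}$. Vectors are compared componentwise by $\le$. They are also compared lexicographically by $<_{\rm lex}$, with the first coordinate most significant. The $i$-th unit vector is $e_i$.

### 2.1 Networks with leaders

A *protocol* $P=(Q,\Sigma,q_{in},\Delta)$ is a finite automaton whose transitions are broadcasts $(q,!!m,q')$, receptions $(q,?m,q')$ or internal moves $(q,\tau,q')$, where $m\in\Sigma$. Let $\mathrm{Rec}(q)$ be the set of messages that can be received in $q$. We write $q\leadsto_m q'$ if $(q,?m,q')\in\Delta$, or if $m\notin \mathrm{Rec}(q)$ and $q'=q$.

**Definition 2.1.** A *system* is a tuple $(P,L_1,\dots,L_h)$ of protocols over the same alphabet. A *topology* for it is a finite undirected loop-free graph with $h$ distinct marked vertices, the *leaders*. The $i$-th leader runs $L_i$. The other vertices are *followers* and run $P$.

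An execution starts with every vertex in its initial state. In each step, one vertex takes an internal or a broadcast transition. If it broadcasts $m$, each of its neighbors *hears* $m$ and moves from its state $q$ to some $q'$ with $q\leadsto_m q'$. Nothing else changes. For $h=0$ this is the model of [8, 12].

A process *reads with* a finite automaton over $\Sigma$ if the automaton is completed with a sink and its transitions are turned into receptions. The process then follows a run of the automaton on the whole word that it hears. We take automata whose initial state has no incoming transition.

### 2.2 Verification problems

Given a system and a state $q_f$, we ask whether some execution on some topology brings a vertex to $q_f$. This problem is called

- **FCover** if $q_f$ is a state of $P$;
- **LCover** if $q_f$ is a state of $L_1$;
- **LCover[Trees]** if $q_f$ is a state of $L_1$, $h=1$, and the topology must be a tree.

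We use the fast-growing functions $F_\alpha$ and classes $\mathbf F_\alpha$ of [13]. In particular $\mathbf F_\omega$ is the Ackermann class and $\mathbf F_{\omega^\omega}$ the hyper-Ackermann class. All our reductions take at most exponential time.

## 3 Phase-Bounded Leaders and Followers

**Definition 3.1** ([12]). A protocol is *$k$-phase-bounded* ($k$-PB) if its states can be partitioned into classes $Q_0\ni q_{in}$ and $Q_i^b,Q_i^r$ for $i\in[1,k]$ as follows, where $Q_0^b=Q_0^r=Q_0$.

1. Internal moves stay within a class.
2. Broadcasts go from $Q_i^b$ to $Q_i^b$ with $i\ge1$, or from $Q_i^r$ to $Q_{i+1}^b$ with $i<k$.
3. Receptions go from $Q_i^r$ to $Q_i^r$ with $i\ge1$, from $Q_i^b$ to $Q_{i+1}^r$ with $i<k$, or from $Q_k^b$ to $Q_k^r$.

In a 2-PB protocol, we call the states of $Q_0\cup Q_1^r$ *listening*, those of $Q_1^b\cup Q_2^b$ *talking*, and those of $Q_2^r$ *retired*. A process is listening until its first broadcast, which makes it talking. If it then hears a message that it can receive, it retires and never broadcasts again.

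Our results on arbitrary topologies are collected below. Every lower bound holds with one leader.

| Followers | Leaders | FCover | LCover |
|---|---|---|---|
| 1-PB | arbitrary | $\mathbf F_\omega$-complete (Thm 5.1) | $\mathbf F_\omega$-complete (Thm 5.1) |
| 2-PB | none | decidable [12] | not applicable |
| 2-PB | 2-PB | $\mathbf F_{\omega^\omega}$-complete (Thm 7.6) | undecidable (Thm 4.2) |
| 2-PB | 3-PB | undecidable (Thm 4.2) | undecidable (Thm 4.2) |

## 4 Undecidability Results

A *queue machine* is a finite automaton over letters $\mathsf{put}_a$ and $\mathsf{get}_a$, where $a$ ranges over a finite alphabet. A word is *FIFO* if, for every $i$, its $i$-th get (if any) is preceded by its $i$-th put and carries the same letter. It is undecidable whether a queue machine $M$ accepts a FIFO word [5].

We let one follower represent each queue entry, by broadcasting first its put and later its get. The difficulty is to force the gets into the right order, since a talking follower can learn nothing without retiring. Other followers will check the order silently and report to the leader.

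### 4.1 The protocols

Fix a queue letter $\#$. Let $\varphi$ be the morphism with $\varphi(\mathsf{put}_a)=\mathsf{put}_a\,\mathsf p$ and $\varphi(\mathsf{get}_a)=\mathsf{get}_a\,\mathsf{ok}\,\mathsf g$. The leader broadcasts $\mathsf{hello}$. It then reads with an automaton that accepts, in the single state $q_f$, the regular language
$$E=\{\,\mathsf{on}\ \mathsf{put}_\#\,\mathsf p\ \mathsf{get}_\#\,\mathsf g\ \varphi(w)\mid M\text{ accepts }w\,\}.$$

The only transitions leaving the initial state of a follower receive $\mathsf{hello}$. They choose one of three roles.

- A *clock* broadcasts $\mathsf{on}$, and then any sequence of $\mathsf p$'s and $\mathsf g$'s.
- An *item* broadcasts $\mathsf{put}_a$ and then $\mathsf{get}_a$, for some $a$.
- A *checker* reads with an automaton for the regular language below. From an accepting state it may broadcast $\mathsf{ok}$ and stop.

A checker accepts a word if

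1. it begins with $\mathsf{on}$ and ends with a get;
2. it contains exactly two puts, with exactly one $\mathsf p$ between them;
3. it contains exactly two gets, with exactly one $\mathsf g$ between them.

Clocks and items have no further receptions. The followers are 2-PB, and the leader is $k$-PB for every $k\ge1$.

### 4.2 Correctness

**Lemma 4.1.** *The leader can reach $q_f$ if and only if $M$ accepts a FIFO word.*

*Proof.* Suppose $M$ accepts a FIFO word $w$. Take one clock, and an item $u_i$ for the $i$-th put of $\mathsf{put}_\#\mathsf{get}_\#w$. For its $i$-th get, $i\ge2$, take a checker $c_i$ adjacent to $u_{i-1}$, $u_i$ and the clock. Join the leader to everyone. After $\mathsf{hello}$, broadcast the word of $E$ associated with $w$, letting $u_i$ send the $i$-th put and the $i$-th get. Just after the $i$-th get, $c_i$ has heard an accepted word, so it can supply the $\mathsf{ok}$.

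Conversely, consider an execution that ends with the leader in $q_f$. A follower that broadcasts has received $\mathsf{hello}$, so it is adjacent to the leader. Hence the sequence of *all* follower broadcasts is a word of $E$, say the one associated with $w$. It contains a single $\mathsf{on}$, so a single clock broadcasts.

Define $\pi(i)$ so that the sender of the $i$-th get also sent the $\pi(i)$-th put. The map $\pi$ is injective and $\pi(1)=1$.

Let $i\ge2$, and consider the checker that sends $\mathsf{ok}$ after the $i$-th get. It has heard $\mathsf{on}$, so it is adjacent to the clock and has heard every $\mathsf p$ and $\mathsf g$ so far. The last message it heard is a get. This must be the $i$-th one, since each earlier get was followed by a $\mathsf g$. By condition 3, it also heard the $(i-1)$-th get. The two senders are its neighbors, so it heard their puts as well. Condition 2 now gives
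$$|\pi(i)-\pi(i-1)|=1.$$
By induction and injectivity, $\pi(i)=i$ for all $i$. Thus $\mathsf{put}_\#\mathsf{get}_\#w$ is FIFO, and so is $w$. ∎

To move the target to a follower, let the leader broadcast a fresh message from $q_f$, and add a role that waits for this message. The leader is then 3-PB.

**Theorem 4.2.** *With 2-PB followers and one leader:*

1. *LCover is undecidable, even if the leader broadcasts one message and afterwards only receives;*
2. *FCover is undecidable if the leader may be 3-PB.*

## 5 Coverability with 1-Phase-Bounded Followers

A 1-PB follower never broadcasts after a reception, so it cannot act as a checker. The counting argument of [12] then extends to leaders, at the price of resets. A *reset VASS* is a finite automaton with counters over $\mathbb N$ that it can increment, decrement and set to zero. Control-state reachability from zero counters is $\mathbf F_\omega$-complete for reset VASS [10, 14].

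**Theorem 5.1.** *With 1-PB followers and arbitrary leaders, FCover and LCover are $\mathbf F_\omega$-complete. Hardness holds for one leader.*

*Proof.* Let $K$ consist of the leaders and the vertex that reaches $q_f$. A follower receives nothing before its last broadcast. We may therefore delete all edges between vertices outside $K$, and all steps of these vertices after their first original reception. The vertices of $K$ still hear the same messages.

A reset VASS simulates the resulting networks. Its control state holds the graph on $K$ and the states of $K$. For $t\subseteq K$ and $p\in Q_0\cup Q_1^b$, a counter $(t,p)$ holds the number of vertices outside $K$ that have neighborhood $t$ and state $p$. The VASS first fills the counters $(t,q_{in})$ arbitrarily. A step outside $K$ moves one unit between counters and, if it is a broadcast, updates the states of $t$. A step of $\sigma\in K$ updates the control state. If it broadcasts $m$, it also resets each $(t,p)$ with $\sigma\in t$ and $m\in\mathrm{Rec}(p)$.

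For hardness, take a reset VASS. For each counter $x$, a follower may broadcast $\mathsf{inc}_x$ from its initial state and enter a state $1_x$. From there it may broadcast $\mathsf{dec}_x$ or receive $\mathsf{reset}_x$, and then it stops. The leader follows the VASS by receiving $\mathsf{inc}_x$ and $\mathsf{dec}_x$ and broadcasting $\mathsf{reset}_x$. Unexpected messages send it to a sink. While it is outside the sink, the value of $x$ is the number of its neighbors in $1_x$. Conversely, every run can be reproduced on a large enough star. For FCover, the leader announces its final state by a fresh message that followers receive in their initial state. ∎

## 6 Decidability Results for 2-Phase-Bounded Followers

A listening follower has not yet influenced anyone, so one would like to clone it, together with the followers it has heard. In Section 4 this fails because the leader hears the extra broadcasts and counts them. But between its first and last broadcasts, a 2-PB leader ignores every message that it hears, and so it ignores the clones too. After its last broadcast, its state matters only if it is the target. We will thus record only the *set* of situations in which a listening follower can be.

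### 6.1 Pool systems

**Definition 6.1.** A *pool system* has finite sets $S$ of states, $X$ of counters and $T$ of ticks, sets of initial and final states, and two kinds of rules:

- *local rules* $(s,g,u,v,s')$, with a guard $g\in S\cup\{\bot\}$ and $u,v\in\{0,1\}^X$;
- *tick rules* $(s,a,Y,s')$, with $a\in T$ and $Y\subseteq X$.

A *view* is a pair $(s,\mu)\in S\times\mathbb N^X$, and a *pool* is a finite set $W$ of views. There are two kinds of steps.

- A *local step* chooses a local rule and a view $(s,\mu)\in W$ with $\mu\ge u$. If $g\neq\bot$, some view of $W$ must have state $g$. The step adds $(s',\mu-u+v)$ to $W$ and removes nothing.
- A *tick* $a$ replaces $W$ by the set of all $(s',\mu[Y:=0])$ such that $(s,\mu)\in W$ and $(s,a,Y,s')$ is a rule.

The initial pool consists of the initial states with zero counters. The system *covers* if it can reach a pool containing a view with a final state.

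Without ticks, this resembles the reconfigurable networks of infinite-state processes in [2]. Ticks force all views to live through the same sequence of events.

**Lemma 6.2.** *Deciding whether a pool system covers is in $\mathbf F_{\omega^\omega}$.*

The proof (Appendix A.1) uses the length function theorem of [3].

### 6.2 From networks to pool systems

Let $\rho$ denote the vertex that must reach $q_f$, let $\Lambda$ be the set of leaders other than $\rho$, and put $K=\Lambda\cup\{\rho\}$. The protocol $P$ is 2-PB. We treat two cases together.

- **(A)** $\rho$ is a follower, the leaders are 2-PB, and the topology is arbitrary.
- **(B)** $\rho$ is the only leader, its protocol is arbitrary, and the topology is a tree.

*Statuses and types.* The *status* $z_\lambda$ of $\lambda\in\Lambda$ is one of the following: $\mathsf{wait}$, before it broadcasts; its current talking state; or $\mathsf{off}$, when it will broadcast no more. Put
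$$Z(\mathsf{wait})=\Sigma,\qquad Z(r)=\mathrm{Rec}(r)\ \text{ for a talking state }r,\qquad Z(\mathsf{off})=\emptyset .$$
A *type* is a set $t\subseteq K$. It lists the vertices of $K$ whose broadcasts a follower takes into account. A message $m$ is *harmless for $t$* if $m\notin Z(z_\lambda)$ for all $\lambda\in t\cap\Lambda$.

*Views.* Every state of the pool system contains the vector $z$ of statuses.

- A *listener view* has a state $(z,t,q)$, where $t$ is a type and $q$ a listening state of $P$. It has one *host*, whose state is $q$.
- A *core view* has a state $(z,\Gamma_K,(q_\sigma)_{\sigma\in K})$, where $\Gamma_K$ is a graph on $K$. Its hosts are $\rho$ and the leaders of $\Lambda$ with status $\mathsf{wait}$.

Each host has its own counters $(t',p)$, for types $t'$ and talking states $p$ of $P$. They count its talking neighbors. A type $t'$ is *admissible* for a host if it contains $\rho$ exactly when the host is $\rho$.

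In initial states, all statuses are $\mathsf{wait}$ and all protocol states are initial, while $t$ and $\Gamma_K$ are arbitrary. The final states are the core states with $q_\rho=q_f$.

*Local rules.* A host in state $q$ has the following rules.

- **(L1)** It takes an internal transition of its protocol.
- **(L2)** For a transition $(p,\tau,p')$ of $P$ with $p$ talking, it moves one unit from $(t',p)$ to $(t',p')$.
- **(L3)** Let $(p,!!m,p')$ be a transition of $P$, let $t'$ be admissible, and let $m$ be harmless for $t'$. The host increments $(t',p')$ and moves to some $q'$ with $q\leadsto_m q'$. If $p$ is talking, the rule also decrements $(t',p)$. If $p$ is listening, the rule has guard $(z,t',p)$.

*Ticks.* For $\lambda\in\Lambda$, the tick $(\lambda,\mathsf{off})$ sets $z_\lambda$ to $\mathsf{off}$ in every view.

There is also a tick $(\sigma,\delta)$ for each $\sigma\in K$ and each broadcast transition $\delta$ of $\sigma$. For $\sigma\in\Lambda$, there is one for each internal transition $\delta$ between talking states as well. Let $\delta$ lead from $r$ to $r'$. If $\sigma\in\Lambda$, every view requires $z_\sigma\ne\mathsf{off}$ and sets $z_\sigma:=r'$. A core view requires $q_\sigma=r$ and sets $q_\sigma:=r'$. If $\delta$ broadcasts $m$, then in addition:

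- every view resets its counters $(t',p)$ with $\sigma\in t'$ and $m\in\mathrm{Rec}(p)$;
- a listener view with $\sigma\in t$ updates its state by $\leadsto_m$;
- a core view updates by $\leadsto_m$ each neighbor of $\sigma$ in $\Gamma_K$ that is a host, and requires $m\notin Z(z_\lambda)$ for every other neighbor $\lambda$.

A view that violates a requirement has no rule for the tick, and disappears.

**Lemma 6.3.** *If the pool system covers, then $\rho$ can reach $q_f$ in some topology. If $\Lambda=\emptyset$, this topology can be chosen to be a tree.*

**Lemma 6.4.** *In cases (A) and (B), if $\rho$ can reach $q_f$, then the pool system covers.*

For Lemma 6.3, each use of a guard creates a fresh follower (Appendix A.2). For Lemma 6.4 in case (A), the target is represented twice: once in the core, and once as a listener that can be cloned (Appendix A.3). This is where we use that the target is a follower. Together with Lemma 6.2, we obtain the following.

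**Theorem 6.5.** *With 2-PB followers, FCover is in $\mathbf F_{\omega^\omega}$ for any number of 2-PB leaders, and LCover[Trees] is in $\mathbf F_{\omega^\omega}$ for an arbitrary leader.*

So the equivalence between graphs and trees proved in [12] fails with a leader, even at the level of decidability. We can also locate the undecidability more precisely.

**Corollary 6.6.** *If all protocols are 2-PB and $q_f$ is not a retired state, then LCover is in $\mathbf F_{\omega^\omega}$.*

*Proof.* Add a broadcast of a fresh message from $q_f$ to a new talking state. Let followers move internally from $q_{in}$ to a new state that receives only this message. All protocols remain 2-PB, and a follower can receive the message exactly when $q_f$ is coverable. ∎

## 7 Hardness Results for 2-Phase-Bounded Followers

### 7.1 Downset programs

A *downset* is a finite downward-closed subset of $\mathbb N^d$, and $\downarrow$ denotes downward closure. A *downset program* is a finite automaton whose transitions carry instructions on registers. Each register has an arity and holds two downsets, its *current* and *pending* contents. Both are initially empty.

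An *atom* is an expression $\mathsf R(t_1,\dots,t_k)$, where $\mathsf R$ is a register and each $t_i$ has the form $az+b$, with $z$ a variable and $a,b\in\mathbb N$. There are two kinds of instructions.

- A *rule* $H_1,\dots,H_i\leftarrow B_1,\dots,B_j$ chooses values in $\mathbb N$ for its variables. The vector of each body atom $B$ must lie in the current content of its register. For each head atom $H$, the downward closure of its vector is added to the pending content of its register.
- The instruction $\mathsf{commit}\ \mathsf R$ replaces the current content of $\mathsf R$ by the pending one, and empties the latter.

The program *accepts* if it can reach its final state, which we assume distinct from the initial one.

**Lemma 7.1.** *Acceptance of downset programs reduces to FCover with 2-PB followers and one leader that only broadcasts. It also reduces to LCover[Trees] with 2-PB followers, where positive instances have witnesses of height at most two.*

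The leader announces a run in unary. A listening follower stores one head vector in its talking neighbors, which act as counters as in [12]. It later compares this vector with one body vector, and spends its only broadcast on certifying the comparison. Details are in Appendix B.1.

### 7.2 A quantity that never increases

To prove acceptance hard, we follow the scheme of [6, 14]. The program computes a huge budget, simulates a Minsky machine within that budget, and then undoes the first computation to check that nothing was lost. Our task is to carry this out using only positive membership tests.

For downsets of $\mathbb N^d$, write $T\prec S$ if $T\ne S$ and the lexicographically largest element of their symmetric difference lies in $S$. This order extends strict inclusion. It is a well-order, because it compares $S$ and $T$ like the ordinals whose Cantor normal forms have the lexicographic ranks of their elements as exponents. We will use the following criterion:
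$$\text{if } x\in S\setminus T \text{ and all elements of } T\setminus S \text{ are } <_{\rm lex}x,\text{ then } T\prec S. \tag{1}$$

Put $B_n=[0,n]^d$ and define, by well-founded recursion over downsets,
$$\mathrm{val}(S,n)=\max\big(\{n\}\cup\{\mathrm{val}(U,2n+1)\mid U\prec S,\ U\subseteq B_{2n+1}\}\big).$$
Then $\mathrm{val}(\emptyset,n)=n$, and
$$S\preceq T\text{ and }n\le n'\quad\Longrightarrow\quad \mathrm{val}(S,n)\le \mathrm{val}(T,n'). \tag{2}$$
Indeed, $n\le n'\le\mathrm{val}(T,n')$. By induction on $S$, each $U$ in the maximum satisfies $\mathrm{val}(U,2n+1)\le\mathrm{val}(U,2n'+1)\le \mathrm{val}(T,n')$.

**Lemma 7.2.** *Let $d=s+3$ and $x_0=(1,0,\dots,0,1)$. Then $\mathrm{val}({\downarrow}x_0,s+1)\ge F_{\omega^\omega}(s)$.*

This is proved in Appendix B.2.

The program has registers $\mathsf S,\mathsf X$ of arity $d$ and $\mathsf N$ of arity one. It is *in position* $(S,n)$ if the current contents of $\mathsf S$ and $\mathsf N$ are $S$ and $[0,n]$, and nothing is pending. Put
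$$y\langle i\rangle=(y_1,\dots,y_{i-1},y_i+1,0,\dots,0).$$
If $\mathsf X$ holds ${\downarrow}x$, then $y<_{\rm lex}x$ exactly when $\mathsf X(y\langle i\rangle)$ holds for some $i$. In the two blocks below, indices and index sets are chosen nondeterministically.

**Forward block.**

1. $\mathsf X(x),\mathsf N(2z+1)\leftarrow \mathsf S(x),\mathsf N(z)$. Commit $\mathsf X$ and $\mathsf N$.
2. Apply any number of rules of the two forms
$$\mathsf S(y)\leftarrow \mathsf X(y\langle i\rangle),\mathsf N(y_1),\dots,\mathsf N(y_d),$$
$$\mathsf S(y)\leftarrow \mathsf S(y),\mathsf X((y_i+1)e_i),\mathsf N(y_1),\dots,\mathsf N(y_d).$$
3. Commit $\mathsf S$.

**Backward block.**

1. Apply the rule with head $\mathsf X(y)$ and empty body. Commit $\mathsf X$.
2. Any number of times, apply $\mathsf S(y),\mathsf X(y)\leftarrow\mathsf S(y),\mathsf X(y\langle i\rangle)$ and commit $\mathsf X$.
3. Choose $I\subseteq[1,d]$. Let $x_i$ be the term $u_i+1$ for $i\in I$, and $0$ otherwise. Apply
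$$\mathsf S(x),\mathsf N(z)\leftarrow \mathsf X(x\langle j\rangle),\ \mathsf N(2z+1),\ \big(\mathsf S(x_1,\dots,x_{i-1},u_i,2z+1,\dots,2z+1)\big)_{i\in I}.$$
4. Commit $\mathsf S$ and $\mathsf N$.

**Lemma 7.3.** *Both blocks lead from positions to positions, and neither can increase $\mathrm{val}$.*

**Lemma 7.4.** *If $S\subseteq B_n$, then forward blocks can lead from $(S,n)$ to $(\emptyset,\mathrm{val}(S,n))$, and backward blocks can lead from there back to $(S,n)$.*

Both lemmas are proved in Appendix B.3.

### 7.3 Simulating a bounded Minsky machine

**Lemma 7.5.** *Acceptance of downset programs is $\mathbf F_{\omega^\omega}$-hard.*

*Proof.* Halting is $\mathbf F_{\omega^\omega}$-hard for Minsky machines $M$ whose sum of counters is bounded by $F_{\omega^\omega}(|M|)$ [13, §2.3.2]. Let $s=|M|$, take $d$ and $x_0$ from Lemma 7.2, and put $V=\mathrm{val}({\downarrow}x_0,s+1)$.

A further register $\mathsf C$ holds the counters $c$ of $M$ and a budget $b$. The *simulation block* starts with $\mathsf C(0,z)\leftarrow\mathsf N(z)$ and commits $\mathsf C$ and $\mathsf S$, which empties $\mathsf S$. It then follows $M$ with the rules below, committing $\mathsf C$ after each.

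- Increment of counter $i$: $\mathsf C(c+e_i,b)\leftarrow\mathsf C(c,b+1)$.
- Decrement of counter $i$: $\mathsf C(c,b+1)\leftarrow\mathsf C(c+e_i,b)$.
- Zero test of counter $i$: $\mathsf C(c,b)\leftarrow\mathsf C(c,b)$, with $c_i$ replaced by $0$ on both sides.

From the halting location it performs any number of decrements, applies $\mathsf N(z)\leftarrow\mathsf C(0,z)$, and commits $\mathsf N$.

Throughout, $\mathsf C$ holds the downward closure of one vector. The sum of this vector never increases. A rule preserves the sum only if its body uses exactly that vector, in which case the step is faithful to $M$. So the block leads from $(S,n)$ to some $(\emptyset,n')$ with $n'\le n$. Equality is possible exactly when $M$ halts with its sum of counters bounded by $n$.

The full program sets up the position $({\downarrow}x_0,s+1)$. It runs any number of forward blocks, the simulation block, and any number of backward blocks. Finally it tests $\mathsf S(x_0)$ and $\mathsf N(s+1)$.

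If $M$ halts, the program accepts by Lemmas 7.2 and 7.4. Conversely, in an accepting run the last position has value at least $V$, by (2). If the simulation block leads from $(S,n)$ to $(\emptyset,n')$, then Lemma 7.3 gives
$$V\ge\mathrm{val}(S,n)\ge n\ge n'=\mathrm{val}(\emptyset,n')\ge V.$$
Hence $n'=n$, and $M$ halts. ∎

Theorem 6.5 and Lemmas 7.1 and 7.5 now give the exact complexity.

**Theorem 7.6.** *With 2-PB followers, the following problems are $\mathbf F_{\omega^\omega}$-complete:*

1. *FCover with 2-PB leaders, where hardness holds for one leader that never receives;*
2. *LCover[Trees] with an arbitrary leader, where hardness holds on trees of height at most two.*

## References

[1] B. Aminof, S. Rubin, F. Spegni, F. Zuleger. Parameterized model-checking of discrete-timed networks and symmetric-broadcast systems. arXiv:2310.02466.

[2] A. R. Balasubramanian. Parameterized verification of coverability in well-structured broadcast networks. arXiv:1809.03099.

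[3] A. R. Balasubramanian. Complexity of controlled bad sequences over finite sets of $\mathbb N^d$. LICS 2020. arXiv:1909.01667.

[4] A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. LICS 2026. arXiv:2605.14850.

[5] D. Brand, P. Zafiropulo. On communicating finite-state machines. J. ACM 30(2), 1983.

[6] P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.

[7] R. Delpy, A. Muscholl, G. Sutre. On parameterized verification over tree topologies. arXiv:2606.27172.

[8] G. Delzanno, A. Sangnier, G. Zavattaro. Parameterized verification of ad hoc networks. CONCUR 2010.

[9] J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. J. ACM 63(1), 2016.

[10] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. LICS 2011.

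[11] S. M. German, A. P. Sistla. Reasoning about systems with many processes. J. ACM 39(3), 1992.

[12] L. Guillou, A. Sangnier, N. Sznajder. Phase-bounded broadcast networks over topologies of communication. CONCUR 2024. arXiv:2406.15202.

[13] S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1), 2016. arXiv:1312.5686.

[14] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.

## A Proofs of Section 6

### A.1 Proof of Lemma 6.2

For finite $W,W'\subseteq\mathbb N^d$, write $W\sqsubseteq W'$ if every element of $W$ is below an element of $W'$. The *norm* of $W$ is the maximum of its cardinality and its entries. A sequence $U_0,U_1,\dots$ is *bad* if $U_k\not\sqsubseteq U_l$ whenever $k<l$. We use the following result.

> **[3, Corollary 4.6].** Let $g$ be strictly increasing with $g(x)\ge x$, and let $n_0>0$. A bad sequence in which $U_k$ has norm at most $g^k(n_0)$ has length at most $h_{\omega^{\omega^{d-1}}}(4dn_0)$. Here $h(x)=4x\,g(x)$, and $(h_\alpha)$ is the Cichoń hierarchy over $h$.

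Identify a view $(s,\mu)$ with $(e_s,\mu)\in\mathbb N^d$, where $d=|S|+|X|$. Let $[W]_k$ be the pool $W$ with all counters capped at $k$. For every step $W\to U$:

1. if $W\sqsubseteq W'$, then $W'\to U'$ for some $U'\sqsupseteq U$;
2. $[W]_{k+1}\to U'$ for some $U'\sqsupseteq[U]_k$.

In both cases one uses the same local rule or tick. Guards depend only on states, resets are monotone, and a local rule subtracts at most one from each counter.

Let $W_0\to\dots\to W_n$ be a shortest covering run, and put $U_k=[W_{n-k}]_k$. By the two facts and induction, a final state can be reached from $U_k$ in $k$ steps. If $U_k\sqsubseteq U_l$ with $k<l$, then $U_k\sqsubseteq W_{n-l}$, which gives a covering run of length $n-l+k<n$. So $U_0,\dots,U_n$ is bad.

The set $U_k$ has at most $|S|(k+1)^{|X|}$ elements, with entries at most $\max(k,1)$. Its norm is therefore at most $2^{d2^k}=g^k(2^d)$, where $g(x)=x^2$. Put $h(x)=4x^3$ and $N=4d\,2^d$. The cited result and the standard comparison of the Cichoń and fast-growing hierarchies over $h$ give
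$$n\le h_{\omega^{\omega^{d-1}}}(N)\le F_{h,\omega^{d-1}}(N)\le F_{h,\omega^\omega}(N).$$
Pools reached within $n$ steps are subsets of $S\times[0,n]^X$. An exhaustive search thus takes time elementary in this bound and the input size. Since $h$ is a fixed polynomial, the problem is in $\mathbf F_{\omega^\omega}$ by [13, Corollary 4.3 and Lemma 4.6]. ∎

### A.2 Proof of Lemma 6.3

Let $W_0\to\dots\to W_n$ be a covering run. All views of a given $W_j$ carry the same statuses. Each $w\in W_j$ has a *history* $w_0,\dots,w_j=w$ with $w_i\in W_i$. In it, either $w_i$ is obtained from $w_{i-1}$ by a rule of step $i$, or step $i$ is local and the view is merely kept.

*The topology.* Fix a history of a final core view in $W_n$, and start with its graph $\Gamma_K$. Whenever a chosen history uses (L3) at step $i$ for a host $x$, with a guard $(z,t',p)$, create a new follower $c$. Call it a *child* of $x$, and give it type $t'$. Join it to $x$ and to the vertices of $t'\cap\Lambda$. Choose for $c$ a history of a view in $W_{i-1}$ with state $(z,t',p)$, and continue recursively with $c$ as its host.

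Histories get shorter, so the construction is finite. If $\Lambda=\emptyset$, the result is a tree. By admissibility, a new vertex is adjacent to $\rho$ exactly when its type contains $\rho$.

A child created for step $i$ is *active* at times $0,\dots,i-1$. The vertex $\rho$ is always active, and $\lambda\in\Lambda$ is active while its status is $\mathsf{wait}$. The children of an inactive vertex are inactive.

*The execution.* We simulate the steps in order, maintaining the following at each time $j$.

- Each active vertex is in the state given by its history. Each leader whose status is a talking state is in that state.
- If the counter $(t',p)$ of an active vertex has value $k$, then at least $k$ of its inactive children of type $t'$ are in state $p$.

Suppose step $j$ is local. For every host $x$ whose history applies a rule at this step, perform one transition. For (L1), $x$ moves. For (L2), and for (L3) with $p$ talking, a child supplied by the second invariant moves. For (L3) with $p$ listening, the child created for this step moves. It is in $p$ by the first invariant, and it now becomes inactive.

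A broadcast by such a child is heard by three kinds of vertices:

- its parent $x$, which reacts as its history prescribes;
- the leaders in $t'\cap\Lambda$, which by harmlessness either ignore it or are $\mathsf{off}$;
- its own children, which the invariants no longer constrain.

So the transitions made for different hosts do not interfere, and the invariants are preserved.

A tick $(\lambda,\mathsf{off})$ needs no transition. For a tick $(\sigma,\delta)$, the core history shows that $\sigma$ is in the source state of $\delta$, so let it take $\delta$. Suppose it broadcasts $m$.

- Its neighbors in $\Gamma_K$ react as in the core history, unless they are $\mathsf{off}$.
- Active new vertices whose type contains $\sigma$ react as in their histories.
- Inactive vertices whose type $t'$ contains $\sigma$ stay in their state $p$ unless $m\in\mathrm{Rec}(p)$. In that case any counter $(t',p)$ is reset.
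- If $\sigma\in\Lambda$, its children also hear $m$. They are unconstrained, because $\sigma$ is now inactive.

No other vertex hears $m$. The invariants therefore hold at time $n$, when $\rho$ is in $q_f$. ∎

### A.3 Proof of Lemma 6.4

Fix an execution ending with $\rho$ in $q_f$. Let $f(v)$ be the time of the first broadcast of $v$, or $\infty$ if there is none. The status of $\lambda\in\Lambda$ is $\mathsf{off}$ as soon as it has no broadcast left to make. Until then, it is $\mathsf{wait}$ before $f(\lambda)$ and the current state of $\lambda$ afterwards.

We define *copies* $(v,t)$ of followers $v$ with $f(v)<\infty$. To each copy and each vertex of $K$ we assign a set of copies, its *sources*.

*Case (A).* Let $\beta(v)$ be the set of leaders $\lambda$ adjacent to $v$ with $f(\lambda)<f(v)$. Every follower $v$ that broadcasts, including $\rho$, has a copy $v^\circ=(v,\beta(v))$. If it is adjacent to $\rho$, it has a second copy $v^\bullet=(v,\beta(v)\cup\{\rho\})$. Below, $u$ ranges over followers that broadcast.

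- The sources of $v^\circ$ are the $u^\circ$ with $u$ adjacent to $v$.
- The sources of $v^\bullet$ are the $u^\circ$ with $u\ne\rho$ adjacent to $v$.
- The sources of $\lambda\in\Lambda$ are the $u^\circ$ with $u\ne\rho$ adjacent to $\lambda$.
- The sources of $\rho$ are the $u^\bullet$.

*Case (B).* Root the tree at $\rho$. A child $v$ of $\rho$ that broadcasts has the copy $(v,\{\rho\})$. A deeper vertex $v$ has the copy $(v,\emptyset)$ if $f(v)<f(\text{parent of }v)$. The sources of $\rho$, or of a copy of $v$, are the copies of its children.

We *track* a copy of $v$ before time $f(v)$, a leader of $\Lambda$ while its status is $\mathsf{wait}$, and $\rho$ always. Two facts hold in both cases.

**(a)** While $(v,t)$ is tracked, each message heard by $v$ comes either from a vertex of $t$ or from the vertex of exactly one source, and never from both. The same holds for a tracked vertex of $K$, with its neighbors in $K$ in place of $t$.

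In case (A), this is because a leader heard by $v$ before $f(v)$ lies in $\beta(v)$. In case (B), a child heard before $f(v)$ has a copy, and a parent other than $\rho$ is still silent.

**(b)** Sources have admissible types, and every message broadcast by $v$ is harmless for the type of each copy of $v$.

Admissibility is immediate. When $v$ broadcasts, no $\lambda\in\beta(v)$ has status $\mathsf{wait}$. If its status is a talking state, then $\lambda$ will broadcast again, so it cannot receive the message. The same argument shows that broadcasts within $K$ meet the requirement of the core view.

We prove that, after each prefix of the execution, some reachable pool has the following properties:

- its views carry the current statuses;
- it contains a core view with the graph induced on $K$ and the current states of all vertices of $K$ that are not $\mathsf{off}$;
- for each tracked copy $(v,t)$, it contains a listener view with type $t$ and the current state of $v$;
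- in these views, each counter $(t',p)$ of a tracked host is at least the number of its sources of type $t'$ whose vertex is in $p$.

Initially, apply $(\lambda,\mathsf{off})$ for the leaders that never broadcast. A step in which $u$ takes a transition $\delta$ is simulated in three stages.

1. If $\delta$ is internal, apply (L1) to every tracked host that represents $u$.
2. For every tracked host with a copy of $u$ among its sources, apply (L2) if $\delta$ is an internal move between talking states, and (L3) if it is a broadcast.
3. If $u\in K$ and $\delta$ is a broadcast, or if $u\in\Lambda$ has a talking state as status, apply the tick $(u,\delta)$. If this was the last broadcast of $u\in\Lambda$, also apply $(u,\mathsf{off})$.

The rules of stage 2 are enabled by (b) and the invariant. In particular, at the first broadcast of $u$, the view of the source supplies the guard. Local steps remove no view, so all hosts can be treated in turn. By (a), each tracked host that hears the message is updated exactly once, and no other host is updated by it.

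A source enters a talking state only by its own transition, which stage 2 records. Sources that retire only lower the numbers to be bounded. Finally, suppose a tick resets $(t',p)$. Every source of type $t'$ in state $p$ is then adjacent to the sender and retires, so the bound survives.

At the end of the execution, the core view is final. ∎

## B Proofs of Section 7

### B.1 Proof of Lemma 7.1

Number the atoms of each rule. The *announcements* are the messages $\mathsf{commit}_{\mathsf R}$, $\mathsf{begin}_r$ for rules $r$, $\mathsf{unit}_{j,c}$ and $\mathsf{end}$. The other messages are $\mathsf{yes}_j$, $\mathsf{inc}_c$ and $\mathsf{dec}_c$.

A commit is encoded by its announcement. An application of a rule $r$ is encoded by $\mathsf{begin}_r\,w\,\mathsf{end}$, followed by $\mathsf{yes}_j$ for each body atom $j$ in order. The word $w$ contains $\mathsf{unit}_{j,c}$ as many times as the value of argument $c$ of atom $j$.

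More precisely, $w=w_0w_1^{z_1}\cdots w_k^{z_k}$, where $z_1,\dots,z_k$ are the values of the variables. The fixed word $w_0$ accounts for the constants, and $w_l$ for the coefficients of the $l$-th variable. Consider all paths from the initial to the final state, with arbitrary values and without checking the bodies. Their encodings form a regular language $E$.

The leader broadcasts an arbitrary sequence of announcements. From its initial state, a follower may act as a *token*, which broadcasts $\mathsf{inc}_c$ and then $\mathsf{dec}_c$. Otherwise it reads, from the start of the execution, with the union of two automata. The *controller* automaton accepts $E$ in the state $q_f$. The *cell* automaton starts in $\mathsf{idle}$ and behaves as follows.

| State | Behavior |
|---|---|
| $\mathsf{idle}$ | On $\mathsf{begin}_r$, stay or go to $\mathsf{write}(j,\mathsf R)$, for a head atom $j$ of $r$ on $\mathsf R$. |
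| $\mathsf{write}(j,\mathsf R)$ | After each $\mathsf{unit}_{j,c}$, the next message must be $\mathsf{inc}_c$. On $\mathsf{end}$, go to $\mathsf{pending}(\mathsf R)$. |
| $\mathsf{pending}(\mathsf R)$ | On $\mathsf{commit}_{\mathsf R}$, go to $\mathsf{current}(\mathsf R)$. |
| $\mathsf{current}(\mathsf R)$ | On $\mathsf{commit}_{\mathsf R}$, go to the sink. On $\mathsf{begin}_r$, stay or go to $\mathsf{read}(j)$, for a body atom $j$ of $r$ on $\mathsf R$. |
| $\mathsf{read}(j)$ | After each $\mathsf{unit}_{j,c}$, the next message must be $\mathsf{dec}_c$. On $\mathsf{end}$, go to $\mathsf{ready}(j)$. |
| $\mathsf{ready}(j)$ | Every message leads to the sink. The cell may broadcast $\mathsf{yes}_j$ and stop. |

In all other cases, announcements leave the state unchanged and other messages lead to the sink. The follower protocol is 2-PB.

*Soundness.* Suppose an execution ends with a controller in $q_f$. This controller is adjacent to the leader, so the announcements made are exactly those of a word of $E$. This word gives a path and values for the variables. Compute the register contents along the path. We must check that every body atom holds.

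Consider a body atom $j$ on $\mathsf R$, with vector $y$, in some application of a rule. The controller hears $\mathsf{yes}_j$ between the corresponding $\mathsf{end}$ and the next announcement. The sender is a cell adjacent to the leader. Any message destroys readiness, so the cell became ready at this very $\mathsf{end}$.

The cell was thus in $\mathsf{current}(\mathsf R)$ when the application began. So it followed an earlier head atom on $\mathsf R$, with some vector $x$, and exactly one $\mathsf{commit}_{\mathsf R}$ has occurred since. Hence ${\downarrow}x$ is contained in the current content of $\mathsf R$.

Since the start, the cell has heard exactly $x_c$ messages $\mathsf{inc}_c$ and $y_c$ messages $\mathsf{dec}_c$. Each neighbor sends $\mathsf{dec}_c$ at most once, and only after $\mathsf{inc}_c$. Therefore $y\le x$, and the atom holds.

*Completeness.* Given an accepting run, create one cell for each occurrence of a body atom. Assign to it a head vector $x$ that put the required vector into the current content. Attach to the cell $x_c$ private tokens for each coordinate $c$. Join all cells to the leader and to one controller, and join these two. The leader announces the run. Tokens broadcast when their cell needs them, and each cell supplies its $\mathsf{yes}_j$. The controller reaches $q_f$.

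*Trees.* Merge the controller with the leader, which now follows the automaton for $E$ by broadcasting the announcements and receiving the messages $\mathsf{yes}_j$. The soundness proof is unchanged. The topology built for completeness becomes a tree of height at most two. ∎

### B.2 Proof of Lemma 7.2

The fundamental sequences of [13] are $(\gamma+\omega^{\beta+1})(k)=\gamma+\omega^\beta(k+1)$ and, for limit $\beta$, $(\gamma+\omega^{\beta})(k)=\gamma+\omega^{\beta(k)}$. The Hardy functions are given by $H^0(k)=k$, $H^{\alpha+1}(k)=H^\alpha(k+1)$, and $H^\alpha(k)=H^{\alpha(k)}(k)$ for limit $\alpha$. They satisfy $F_\beta=H^{\omega^\beta}$. Thus $F_{\omega^\omega}(s)=H^{\alpha_0}(s)$ for $\alpha_0=\omega^{\omega^{s+1}}$.

We adapt the encoding of [3, Lemma 3.1], which is attributed there to Abriola, Schmitz and Schnoebelen. Identify $\beta<\omega^{s+2}$ with its vector of coefficients in $\mathbb N^{s+2}$, most significant first. For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_l}$ with $\omega^{s+2}>\beta_1\ge\dots\ge\beta_l$, put
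$$S_\alpha={\downarrow}\{(\beta_i,i)\mid i\in[1,l]\}.$$
Then $S_{\alpha_0}={\downarrow}x_0$.

Suppose $\alpha'<\alpha$. Let $i$ be the first index at which their lists of exponents differ, or at which that of $\alpha'$ has ended. Put $x=(\beta_i,i)$. The generators of $S_{\alpha'}$ with index below $i$ lie in $S_\alpha$ and are not above $x$. The others are $<_{\rm lex}x$. So $S_{\alpha'}\prec S_\alpha$ by (1).

We show by induction on $\alpha$ that $S_\alpha\subseteq B_n$ and $k<n$ imply $H^\alpha(k)\le\mathrm{val}(S_\alpha,n)$. This is clear for $\alpha=0$. Otherwise, one unfolding gives $H^\alpha(k)=H^{\alpha'}(k')$ with $\alpha'<\alpha$ and $k'\le k+1$. The ordinal $\alpha'$ has at most $n+k$ summands, and its exponents have coefficients at most $\max(n,k+1)=n$. So $S_{\alpha'}\subseteq B_{2n+1}$, and
$$H^{\alpha'}(k')\le\mathrm{val}(S_{\alpha'},2n+1)\le\mathrm{val}(S_\alpha,n).$$
Taking $\alpha=\alpha_0$, $k=s$ and $n=s+1$ proves the lemma. ∎

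### B.3 Proofs of Lemmas 7.3 and 7.4

Let $\mathrm{Low}(x,m)$ be the downset $\{y\in B_m\mid y<_{\rm lex}x\}$.

*Proof of Lemma 7.3.* Each block commits everything that it writes, and writes to $\mathsf N$ exactly once. So it ends in a position.

Suppose a forward block leads from $(S,n)$ to $(T,n')$, and let $x\in S$ be the vector chosen in its first step. Then $n'\le2n+1$ and $T\subseteq B_{n'}$. Every element of $T$ is either $<_{\rm lex}x$, or lies in $S$ and is not above $x$. By (1), $T\prec S$. Hence
$$\mathrm{val}(T,n')\le\mathrm{val}(T,2n+1)\le\mathrm{val}(S,n).$$

Suppose a backward block leads from $(T,n')$ to $(S,n)$. Then $2n+1\le n'$ and $S={\downarrow}\{y^1,\dots,y^k,x\}$, where $y^1>_{\rm lex}\dots>_{\rm lex}y^k>_{\rm lex}x$ and all $y^i$ lie in $T$. We make two observations.

- Every element of $S$ that is $>_{\rm lex}x$ lies below some $y^i$, and hence in $T$.
- $\mathrm{Low}(x,2n+1)\subseteq T$. Indeed, if an element of this set first differs from $x$ at coordinate $i$, then $i\in I$, and the element is below the vector tested for $i$ in step 3.

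Let $U\subseteq B_{2n+1}$ be a downset with $U\prec S$. We claim that $U\preceq T$.

Let $u\in S\setminus U$ be the lexicographically largest element of their symmetric difference. Any element of $S$ strictly above $u$ would lie in $U$ and force $u\in U$. So $u$ is maximal in $S$, and is one of $y^1,\dots,y^k,x$. The elements of $U$ that are $>_{\rm lex}u$ lie in $S$, and hence in $T$ by the first observation.

If $u\ne x$, then $u\in T\setminus U$, so $U\prec T$ by (1). If $u=x$, the remaining elements of $U$ lie in $\mathrm{Low}(x,2n+1)$, so $U\subseteq T$. This proves the claim.

By (2), $\mathrm{val}(U,2n+1)\le\mathrm{val}(T,n')$ for every such $U$. Also $n\le n'\le\mathrm{val}(T,n')$. Thus $\mathrm{val}(S,n)\le\mathrm{val}(T,n')$. ∎

*Proof of Lemma 7.4.* We use induction along $\prec$. There is nothing to prove for $S=\emptyset$. Otherwise, let $x$ be the lexicographically least maximal element of $S$, and put
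$$T=(S\setminus\{x\})\cup\mathrm{Low}(x,2n+1).$$
This is a downset contained in $B_{2n+1}$, and $T\prec S$ by (1).

A forward block can lead from $(S,n)$ to $(T,2n+1)$. Choose $x$ and $z=n$ in its first step. In its second step, the first rule supplies $\mathrm{Low}(x,2n+1)$. The second rule supplies $S\setminus\{x\}$, because $x$ is maximal.

A backward block can lead from $(T,2n+1)$ to $(S,n)$. Start with a vector lexicographically above all of $S$. List the maximal elements of $S$ other than $x$ in decreasing lexicographic order. Finish with $x$ and $z=n$. The vectors tested in $\mathsf S$ at step 3 lie in $\mathrm{Low}(x,2n+1)$.

Lemma 7.3, applied to these two blocks, gives $\mathrm{val}(S,n)=\mathrm{val}(T,2n+1)$. The induction hypothesis for $(T,2n+1)$ completes the proof. ∎
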